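\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Uniform inference for spatial regression]{On uniform inference for spatial regression models at arbitrary sites when only one of the covariate and error fields is weakly dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{Ku19} proved finite-dimensional central limit theorems for the mean and variance functions of a spatial regression model with i.i.d.\ errors, a stationary mixing covariate and slow infill. We prove Gaussian approximations that are uniform over an interval and joint in the two functions. The sites are deterministic, there is no polynomial restriction on the infill rate, and only one of the two fields has to be weakly dependent. A single bootstrap gives uniform confidence bands in both cases. With exponentially weakly dependent errors, the bands are asymptotically exact once each smoothing window is visited by $(\log n)^{C}$ unit cells, and $c\log n$ cells do not suffice for the Gaussian approximation. With errors of unrestricted dependence, we determine exactly when the original limit theorems remain true under slow infill.
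\end{abstract}

\maketitle

\section{Introduction}

Geostatistical data are seldom collected on a grid, and regression with irregularly located observations has therefore received much attention. We study the model
\begin{equation}\label{model}
Y_j=\mu(X_j)+\sigma(X_j)V_j,\qquad j=1,\dots,n,
\end{equation}
where $Y_j=Y(s_j)$, $X_j=X(s_j)$ and $V_j=V(s_j)$ are the values of real random fields at deterministic sites $s_j\in\mathbb R^d$, and $X$ and $V$ are independent. In the domain expanding and infill (DEI) asymptotics of \cite{LuTj14}, the largest nearest-neighbour distance $\delta_n$ tends to zero while the sampling region grows. In this framework, with $d=2$, \citet[Theorems 3.1 and 3.2]{Ku19} showed that kernel estimators of $\mu$ and $\sigma^2$ are asymptotically normal at finitely many points. There the $V_j$ are i.i.d.\ with more than eight moments, $X$ is stationary and $\alpha$-mixing with bounded joint densities, and the bandwidth is $o(\delta_n^2)$. So the infill is slow, and neither field can be a stationary field that is continuous in probability. Remark 3.2 of that paper leaves open both uniform confidence bands and near epoch dependence under DEI asymptotics.

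Pointwise limit theorems for spatial regression with dependent errors include \cite{Ro11} and \cite{Je12}, and \cite{Sh24} treats independent clusters. Later work on infill mostly uses the stochastic design of \cite{La03}, in which the sites are i.i.d.; see \cite{Ku22} and \cite{KuMa24}. The latter lists the DEI case as a problem for future work. The closest uniform result is the high-dimensional central limit theorem and bootstrap of \cite{KKS24}. It concerns sample means of approximately stationary $\beta$-mixing fields, at i.i.d.\ sites, in a region that grows like a power of $n$. For time series we mention the bands of \cite{ZhWu08} and \cite{LiWu10} and the Gaussian approximations of \cite{CCW24}. \cite{RDKR26} treat spatio-temporal data with errors independent in time, and \cite{LBR22} prove uniform consistency with no dependence condition on the covariate.

The principle that weak dependence of either the regressor or the error can justify a standard error is known for finite-dimensional parameters. See \cite{BDIK12} and \cite{TR26}, whose spatial theorem takes uniformly separated sites. For long-memory time series, \cite{CsMi99}, \cite{MiWu04} and \cite{KuWi11} found a dichotomy between the classical limit of a kernel estimator and a limit driven by the memory of the errors.

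The aim of this paper is uniform inference on $(\mu,\sigma^2)$ at deterministic sites. Weak dependence will mean near epoch dependence on an $\alpha$-mixing array. We prove the following.
\begin{enumerate}
\item If $V$ is weakly dependent, a uniform Gaussian approximation holds with no stationarity, mixing or density assumption on $X$ and no spacing assumption on the sites (Theorem \ref{T1}). The conditions on the design are observable.
\item If $X$ is weakly dependent, it holds with no restriction on the dependence of $V$, for the identifiable versions of $\mu$ and $\sigma$ (Theorem \ref{T2}). This yields a necessary and sufficient condition on the errors for the limits in \cite{Ku19} (Corollary \ref{C1}).
\item One bootstrap band is valid in both cases (Theorem \ref{T3}). With suitable weights, polylogarithmic growth of the domain suffices (Corollary \ref{C2}).
\end{enumerate}
We do not optimize the powers of $\log n$ or the order of polynomial mixing that is required.

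We have two technical difficulties. A unit cell may contain any number of sites, and $\alpha$-mixing gives no coupling of high-dimensional blocks with independent ones. We condition on the unrestricted field, sum within cells, and combine the neighbourhood argument of \cite{Bo82} with the interpolation of \cite{Rol13} and the smooth maximum of \cite{CCK13}. The same argument gives the maximal inequality that we need. The passage from Gaussian approximation to bands follows \cite{CCK14}.

Section \ref{S2} lists the assumptions. Section \ref{S3} states the limit theorems and constructs the bands. Section \ref{S4} gives examples on sharpness. The results of Sections \ref{S2} and \ref{S3} are proved in Appendix A.

\subsection{Notations}
We write $L=\log n$, $|\cdot|$ for the maximum norm, $\|\cdot\|_{\TT}$ for the supremum over a set $\TT$, and $\|\cdot\|_q$ for the $L^q$ norm. Constants $c,C>0$ do not depend on $n$. The site $s_j$ lies in the \emph{cell} $z_j+[0,1)^d$ with $z_j\in\mathbb Z^d$. For an array $a=(a_j)$ we put $a[z]=\sum_{j:z_j=z}a_j$, and $|a|[z]=\sum_{j:z_j=z}|a_j|$. Sums over $z$ run over the at most $n$ nonempty cells. Finally $H_1(v)=v$, $H_2(v)=v^2-1$, $\theta_1=\mu$ and $\theta_2=\sigma^2$.

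\section{Assumptions}\label{S2}

Let $I$ be a compact interval and $I^\eta$ its $\eta$-enlargement. Inference is made on a compact set $I_n\subset I$, for instance $I$ itself. Bounds that involve $x$ are uniform over $I_n$ unless stated otherwise. The sites, the arrays and the functions $\mu,\sigma$ may depend on $n$.

An array $(Z_j)$ has \emph{radius} $r$ if there is an array $(Z_j')$ with $\max_j\|Z_j-Z_j'\|_2\le n^{-A}$ such that, for all $y,z\in\mathbb Z^d$,
\begin{equation}\label{mix}
\alpha_{\rm mix}\big(\{Z_j':z_j\in\{y,z\}\},\ \{Z_j':|z_j-y|>r,\ |z_j-z|>r\}\big)\le n^{-A}.
\end{equation}
Here $\alpha_{\rm mix}$ is the strong mixing coefficient of the generated $\sigma$-fields. The constant $A$ is large and depends only on the number $\kappa$ below.

We always impose (A1) and (A4), together with \emph{one} of (A2) and (A3).

\medskip
(A1): \textbf{Assumption on model, kernel and bandwidths}
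\begin{itemize}
\item[(i)] On $I^\eta$, the functions $\mu,\sigma$ and their first two derivatives are bounded by $C$, and $\sigma\ge c$.
\item[(ii)] $K$ is a symmetric Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere. We put $K_j(x)=K((x-X_j)/b)$.
\item[(iii)] The positive integers $r=r_n$, $R=R_n$ and the bandwidth $b=b_n$ satisfy
\[
R\ge r^{d+1}L^4,\qquad n^{-1}\le b\le\eps:=R^{-(d+1)}.
\]
\end{itemize}

(A2): \textbf{Assumption for weakly dependent errors}

The $X_j$ are deterministic.
\begin{itemize}
\item[(i)] $(V_j)$ has radius $r$, $EV_j=0$, $EV_j^2=1$ and $E|V_j|^{4+2\kappa}\le C$ for some $\kappa>0$.
\item[(ii)] The weights $w_j(x)$ are deterministic, vanish when $|X_j-x|>b$, and satisfy $\sum_jw_j(x)=1$, $\sum_j|w_j(x)|\le C$ and $\sum_j|w_j(x)-w_j(x')|\le n^3|x-x'|$.
\item[(iii)] Put $\tau^2(x)=\sum_z(|w(x)|[z])^2$ and $\ell_n=\sup_x\max_z|w(x)|[z]/\tau(x)$. Then $B_n\ell_n\le\eps^{1+2/\kappa}$ for some $B_n\ge1$ with $P(\max_jV_j^2>B_n)\to0$.
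\item[(iv)] With $a_j=w_j$,
\begin{equation}\label{ND}
v_k(x):=\Var\Big(\sum_ja_j(x)H_k(V_j)\Big)\ge c\,\tau^2(x),\qquad k=1,2.
\end{equation}
\end{itemize}

(A3): \textbf{Assumption for weakly dependent covariates}

The $V_j$ are deterministic, $w_j=K_j/\sum_iK_i$ and $\kappa=2$.
\begin{itemize}
\item[(i)] $(X_j)$ has radius $r$. The $X_j$ have a common density $f$, which is Lipschitz and bounded away from zero on $I^\eta$.
\item[(ii)] Each cell has at most $\rho=\rho_n$ sites. With $\iota_j(x)=1\{|X_j-x|\le2b\}$, for all $j,z$ and $x,x'\in I$,
\[
E\Big[\iota_j(x)\Big(\sum_{i\ne j:z_i=z}\iota_i(x')\Big)^3\Big]\le Cb\{\rho b+(\rho b)^3\}.
\]
\item[(iii)] $\tau^2:=(nb)^{-1}+\rho/n=o(b\eps^4)$.
\item[(iv)] $\sum_jV_j=0$, $\sum_jV_j^2=n$ and $\sum_jV_j^8\le Cn$.
\item[(v)] \eqref{ND} holds with $a_j(x)=K_j(x)/\{nbf(x)\}$.
\end{itemize}

(A4): \textbf{Assumption on undersmoothing}

Put $\beta_n(x)=b^2+|\sum_jw_j(x)(X_j-x)|$ under (A2), and $\beta_n(x)=b^2$ under (A3). Then $\sup_x\beta_n/\tau=o(L^{-1/2})$. If $I_n$ is a fixed finite set, $o(1)$ is enough.

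\begin{remark}\label{Rcond}
Since $X$ and $V$ are independent, calling one of them deterministic means conditioning on it. Our results hold along every admissible sequence of arrays, and hence uniformly over such arrays. Suppose that the conditioned field is random and that, for every $\delta>0$, it meets the assumptions with probability at least $1-\delta$ for large $n$, with constants depending on $\delta$. Then the approximations hold conditionally, in probability, and the coverage statements hold unconditionally.

The two equalities in (A3)(iv) are a normalization. Let $\bar V$ and $S_V^2$ be the empirical mean and variance of general errors. Then \eqref{model} also holds with errors $(V_j-\bar V)/S_V$ and functions
\begin{equation}\label{mun}
\mu_n=\mu+\bar V\sigma,\qquad\sigma_n=S_V\sigma .
\end{equation}
Both descriptions give the same data, so such a normalization is unavoidable when $V$ is unrestricted.
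\end{remark}

\begin{remark}
Suppose that the mixing coefficient of two sets of sites at distance $u$ is at most $n^C\varphi(u)$. Taking $Z'=Z$ gives $r=O(L)$ if $\varphi$ decays exponentially, and a small power of $n$ if $\varphi$ decays like a high power. For a field that is near epoch dependent on such an array, take for $Z_j'$ the conditional expectation given the array within distance $r/3$ of $s_j$. Moving averages of square integrable L\'evy noise whose kernels have exponentially small $L^2$ tails, such as Gaussian Mat\'ern fields, have radius $O(L)$, as one sees by truncating the kernel.

Condition (A3)(ii) holds if the joint densities of up to four covariates are bounded, as in \cite{Ku19}. It also admits continuous fields. Let the sites be $\delta$-separated, with $\delta\le1$ and $\rho\asymp\delta^{-d}$. Suppose that the conditional density of $X_i$ given at most three other values is at most $C(1+u^{-\chi})$, where $\chi<d$ and $u$ is the distance to the nearest conditioning site. Expand the cube in (A3)(ii). Each sum over a new site then contributes a factor $C\rho b$.
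\end{remark}

A positive long-run variance gives (A2)(iv) for every design with nonnegative weights.

\begin{lemma}\label{LND}
Let $\Cov(H_k(V_i),H_k(V_j))=\lambda_k1\{i=j\}+C_k(s_i-s_j)$ for $k=1,2$, where $\lambda_k\ge0$ and $C_k$ is a fixed continuous integrable covariance function with $\int C_k>0$. Then, for all sites,
\begin{equation}\label{NDall}
\Var\Big(\sum_jw_jH_k(V_j)\Big)\ge c\sum_zw[z]^2\qquad\text{for all }w_j\ge0,\ k=1,2.
\end{equation}
\end{lemma}

The lemma covers Gaussian Mat\'ern errors, with or without a nugget, for which $C_2=2C_1^2$.

\section{Uniform Gaussian approximation of the mean and variance functions}\label{S3}

\subsection{Limit theorems for mean and variance functions}
The estimators are
\[
\hat\theta_1(x)=\hat\mu(x)=\sum_jw_j(x)Y_j,\qquad
\hat\theta_2(x)=\hat\sigma^2(x)=\sum_jw_j(x)\{Y_j-\hat\mu(x)\}^2 .
\]
Let $\TT=I_n\times\{1,2\}$. We compare processes on $\TT$ over all bands:
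\[
\dd(S,G)=\sup_{l^\pm:\TT\to[-\infty,\infty]}\big|P(l^-\le S\le l^+\text{ on }\TT)-P(l^-\le G\le l^+\text{ on }\TT)\big|.
\]
A process $Z$ is \emph{regular} if it has continuous paths and $\|Z(x,k)-Z(x',k)\|_2\le n^D|x-x'|$ for a constant $D$. Put $\omega(z)=\prod_{i\le d}(1-|z^{(i)}|/R)_+$ and
\[
\langle a,a'\rangle=\sum_{y,z}\omega(y-z)\,a[y]\,a'[z],\qquad\|a\|_\omega=\langle a,a\rangle^{1/2}.
\]
This form is positive semidefinite. We begin with a general result.

\begin{proposition}\label{P}
Assume (A1)(iii). Let $u_1,\dots,u_n$ be regular processes on $\TT$, and let $\Gamma$ be the covariance function of $S=\sum_j(u_j-Eu_j)$. Suppose that, uniformly in $t$,
\begin{itemize}
\item[(a)] $E|u_j(t)-u_j'(t)|\le n^{D-A}$ for some processes $u_j'$ that satisfy \eqref{mix};
\item[(b)] $\sum_zE\,u(t)[z]^2\le C$, $\ \sum_zE|u(t)[z]|^{2+\kappa}\le C\eps^{2+\kappa}$, and $P(\max_z\|u[z]\|_\TT>C\eps)\to0$.
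\end{itemize}
If $A$ is large enough in terms of $D$ and $\kappa$, then
\begin{itemize}
\item[(i)] $\Gamma(t,t)\le Cr^d$ and $\|S\|_\TT=O_P(\sqrt{r^dL})$;
\item[(ii)] $\dd(S,G)\to0$ for every regular centred Gaussian process $G$ with unit variance whose covariance function is $\Gamma+O(r^d\eps)$;
\item[(iii)] $\sup_{t,t'}|\langle u(t),u(t')\rangle-\Gamma(t,t')-\langle Eu(t),Eu(t')\rangle|=O_P(L^{-7/2})$.
\end{itemize}
\end{proposition}

Define
\[
T(x,k)=\frac{\hat\theta_k(x)-\theta_k(x)}{\sigma^k(x)\sqrt{v_k(x)}},
\]
and let $G$ be the centred Gaussian process whose covariance function is the correlation function of $\sum_ja_j(x)H_k(V_j)$.

\begin{theorem}\label{T1}
Under (A1), (A2) and (A4), $\dd(T,G)\to0$.
\end{theorem}

\begin{theorem}\label{T2}
Under (A1), (A3) and (A4), $\dd(T,G)\to0$.

If $\rho b\le\eps$ and $V_{4,n}:=n^{-1}\sum_jV_j^4-1\ge c$, then (A3)(v) follows from the other assumptions. In this case we may replace $v_1,v_2$ by
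\[
v_1^\circ(x)=\frac{\|K\|_2^2}{nbf(x)},\qquad v_2^\circ(x)=V_{4,n}\,v_1^\circ(x),
\]
and $G$ by the centred Gaussian process $G^\circ$ with
\[
E[G^\circ(x,k)G^\circ(x',l)]=\varrho_{kl}\,\frac{(K*K)((x-x')/b)}{\|K\|_2^2},
\]
where $\varrho_{11}=\varrho_{22}=1$ and $\varrho_{12}=\varrho_{21}=V_{4,n}^{-1/2}n^{-1}\sum_jV_j^3$.
\end{theorem}

\begin{corollary}\label{C1}
Assume (A1), (A3)(i)--(iii), $\rho b\le\eps$ and $nb^5\to0$, and let $w_j=K_j/\sum_iK_i$. Let $(V_j)$ be any random array independent of $X$ with $n^{-1}\sum_jV_j^8=O_P(1)$. Suppose that $\bar V\to0$, $S_V\to1$ and $n^{-1}\sum_jV_j^4-1\to V_{4,\infty}>0$ in probability. Fix distinct $x_1,\dots,x_N\in I$. Then
\begin{align*}
\Big(\frac{\hat\mu(x_i)-\mu(x_i)}{\sigma(x_i)\sqrt{v_1^\circ(x_i)}}\Big)_{i\le N}\stackrel{d}{\to}N(0,\mathrm{Id})
&\iff\sqrt{nb}\,\bar V\stackrel{P}{\to}0,\\
\Big(\frac{\hat\sigma^2(x_i)-\sigma^2(x_i)}{\sigma^2(x_i)\sqrt{V_{4,\infty}v_1^\circ(x_i)}}\Big)_{i\le N}\stackrel{d}{\to}N(0,\mathrm{Id})
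&\iff\sqrt{nb}\,(S_V^2-1)\stackrel{P}{\to}0 .
\end{align*}
\end{corollary}

\begin{remark}
We compare Theorem \ref{T1} with \cite{Ku19}. For i.i.d.\ errors the positions of the sites play no role, so we may give each observation its own cell and take $r=1$, $R=\lceil L^4\rceil$. Then $v_1=\tau^2=\sum_jw_j^2$ and $v_2=(EV_1^4-1)\tau^2$, and $G$ is independent over disjoint windows. In the usual situation $\ell_n\le C(nb)^{-1/2}$. If $E|V_1|^q<\infty$ with $q>4$, we can take $B_n=n^{2/q}$, and (A2)(iii) holds once $nb\ge n^{4/q}L^C$. This covers the range $q>8$, $nb^2\ge c$ of that paper, and $q>5$ suffices for $b$ near $n^{-1/5}$. Assumptions on $X$ serve only to evaluate the observable quantities $\tau$, $\ell_n$ and $\beta_n$.

The variance estimator of that paper uses residuals from a pilot fit $\sum_iW_{ji}Y_i$ of $\mu(X_j)$, with $\sum_iW_{ji}=1$. Ours is the case $W_{ji}=w_i(x)$. With i.i.d.\ errors the choice is immaterial at a fixed $x$. Indeed, let $w_j$ and $W_{ji}$ be $O(1/(nb))$ and involve $O(nb)$ observations within $O(b)$ of $x$. The pilot error has mean square $O(b^2+1/(nb))$. The cross term is a linear form in $V$ with $L^2$ norm $O(b/\sqrt{nb})$ plus a quadratic form with $L^2$ norm $O(1/(nb))$. So each such estimator equals $\sum_jw_j\sigma^2(X_j)V_j^2+O_P(b^2+1/(nb))$.
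\end{remark}

\begin{remark}
Theorem \ref{T2} also allows very fast infill. Put $M=n/\rho$, which is the order of the volume for evenly spread sites. If $r=O(L)$, then (A1)(iii), (A3)(iii) and (A4) hold with $R=\lceil L^{d+6}\rceil$ and $b=M^{-1/3}$ as soon as $M\ge L^C$.
\end{remark}

\subsection{Confidence bands for mean and variance functions}
We use the standard errors of \cite{Co99} and the dependent wild bootstrap of \cite{Sh10} and \cite{KKS24}. Put
\[
\hat u_j(x,1)=w_j(x)\{Y_j-\hat\mu(x)\},\qquad
\hat u_j(x,2)=w_j(x)\big[\{Y_j-\hat\mu(x)\}^2-\hat\sigma^2(x)\big].
\]
Let $(\mathsf e_z)$ be a centred Gaussian field with covariance $\omega$, independent of the data. It is a normalized moving sum of i.i.d.\ normal variables over cubes of side $R$. Put $G^*(t)=\sum_j\mathsf e_{z_j}\hat u_j(t)/\|\hat u(t)\|_\omega$. For $\alpha\in(0,1)$, let $\hat q$ be the $(1-\alpha)$-quantile of $\|G^*\|_\TT$ given the data, and define
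\[
\hat C_k(x)=\big[\hat\theta_k(x)\pm\hat q\,\|\hat u(x,k)\|_\omega\big].
\]

\begin{theorem}\label{T3}
Assume (A1), (A4) and one of (A2), (A3). Then
\[
\liminf_{n\to\infty}P\big(\mu(x)\in\hat C_1(x)\text{ and }\sigma^2(x)\in\hat C_2(x)\text{ for all }x\in I_n\big)\ge1-\alpha .
\]
The probability converges to $1-\alpha$ under (A2), and also under (A3) if $\rho b\le\eps$.
\end{theorem}

Ordinary kernel weights violate (A2)(iii) when a few cells hold most of the sites. A local version of the cell declustering of \cite{Jo83} avoids this. Take
\begin{equation}\label{decl}
w_j(x)\propto\frac{K_j(x)}{\max\{1,K(x)[z_j]\}},\qquad\sum_jw_j(x)=1,
\end{equation}
where $K(x)[z]=\sum_{i:z_i=z}K_i(x)$. Let $M(x,b)$ be the number of cells that contain a site with $|X_j-x|\le b$.

\begin{corollary}\label{C2}
Assume (A1)(i),(ii). Let $(V_j)$ have radius $O(L)$ and satisfy $EV_j=0$, $EV_j^2=1$, $Ee^{c|V_j|}\le C$ and \eqref{NDall}. Use the weights \eqref{decl}, $R=\lceil L^{d+6}\rceil$ and $b\ge1/n$. Put $C_d=5+4(d+1)(d+6)$. For any sites and covariate values such that
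\[
\inf_xM(x,b/2)\ge L^{C_d},\qquad b^2L\sup_xM(x,b)\to0,
\]
we have $\dd(T,G)\to0$, and the coverage probability tends to $1-\alpha$. The width of the bands is $O_P(\{L^{d+1}/M(x,b/2)\}^{1/2})$ uniformly in $x$.
\end{corollary}

\section{Examples}\label{S4}

\subsection{Logarithmically many cells are not enough}
Take $M=2\lfloor(\log_2n)/8\rfloor$ cells, $\mu=0$, $\sigma=1$ and $b=n^{-1/2}$. Let $V_j=\zeta_{z_j}$, where the $\zeta_z$ are i.i.d.\ uniform on $[-\sqrt3,\sqrt3]$. Let $I_n$ consist of equally spaced points $x_B$, one for each of the at most $n^{1/4}$ sets $B$ of $M/2$ cells. In each cell of $B$ place one site with covariate $x_B$, and give the remaining sites covariates outside $I^\eta$. All assumptions of Corollary \ref{C2} hold, except that $M(x,b/2)\asymp L$.

Now $T(x_B,1)=(2/M)^{1/2}\sum_{z\in B}\zeta_z$, and $G(x_B,1)$ is the same sum of standard normal variables. The extreme sets $B$ collect the upper or the lower half of the values. By the law of large numbers, in probability,
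\[
\frac{\max_B|T(x_B,1)|}{\sqrt{2M}}\to E\zeta_z^+=\frac{\sqrt3}4,\qquad
\frac{\max_B|G(x_B,1)|}{\sqrt{2M}}\to\frac1{\sqrt{2\pi}}<\frac{\sqrt3}4 .
\]
Hence $\dd(T,G)\to1$.

\subsection{The cell count is the effective sample size}
Fix the sites, the covariates and $x$. Let $\sigma=1$ and let $\mu$ range over the 1-Lipschitz functions. Let $V$ range over Gaussian arrays with standard marginals that are independent across cells and have correlations at least $1/2$ within cells. These arrays satisfy the conditions on the errors in Corollary \ref{C2}. Put $b_*=\sup\{b:b^2M(x,b)\le1\}$. We show that the minimax root mean squared error for $\mu(x)$ is of order $b_*$, with constants free of the design.

The weights \eqref{decl} with bandwidth $4b_*$ give bias at most $4b_*$. By \eqref{tau} below, the variance is at most $\tau^2\le C/M(x,2b_*)\le4Cb_*^2$.

For the lower bound let $b<b_*$ and $h_j=(1-|X_j-x|/b)_+$. Take
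\[
V_j=2^{-1/2}\{\zeta_{z_j}+h_j\zeta'_{z_j}+(1-h_j^2)^{1/2}\zeta''_j\},
\]
with all the $\zeta$'s independent and standard normal. Changing $\mu=0$ to $\mu=(b-|\cdot-x|)_+$ has the same effect on the data as adding $\sqrt2b$ to $M(x,b)$ of the variables $\zeta'_z$. The Kullback--Leibler divergence is therefore at most $b^2M(x,b)\le1$. Le Cam's two-point bound gives a risk of at least $cb$.

\subsection{The infill threshold for the classical variance}
Take $n/\rho$ cells with $\rho$ sites each. For each cell toss an independent fair coin. According to the result, draw its covariates independently and uniformly from $[0,1]$ or from $[1,2]$. With $I=[1/4,3/4]$, (A3)(i),(ii) hold with $r=1$. Let the errors be constant on cells and satisfy (A3)(iv) and $V_{4,n}\ge c$. Conditioning on the coins gives
\[
v_1=v_1^\circ+(\rho-2)/n,\qquad v_2=V_{4,n}v_1 .
\]
So (A3)(v) holds for every $\rho$. Under the remaining assumptions of Theorem \ref{T2}, the classical normalization $v_k^\circ$ is thus correct if and only if $\rho b\to0$. The condition $\rho b\le\eps$ is therefore sharp up to a power of $L$.

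\appendix
\section{Proofs}

We often use the following consequences of (A1)(iii), $0\le\omega\le1$ and $\sum_{m\in\mathbb Z^d}\omega(m)=R^d$:
\begin{equation}\label{small}
\begin{gathered}
r^{2d}\eps\le L^{-8},\qquad r^{d+1}R^d\eps\le L^{-4},\\
\|a\|_\omega\le\min\Big\{\sum_z|a[z]|,\ R^{d/2}\Big(\sum_za[z]^2\Big)^{1/2}\Big\}.
\end{gathered}
\end{equation}
We also use three standard devices.

\emph{Discretization.} Choose a point of $I_n$ in each dyadic interval of length $2^{-l}$ that meets $I_n$. Let $p_l(t)$ be the point attached to $t$, with the same $k$. For a regular $Z$, the $O(2^l)$ increments $Z(p_{l+1}t)-Z(p_lt)$ have $L^2$ norm at most $n^D2^{-l}$. Their expected maximal modulus is thus at most $Cn^D2^{-l/2}$. Summing over $l$ gives a map $p$, which does not depend on $Z$, onto a grid $\TT_0\subset\TT$ of at most $n^C$ points with
\begin{equation}\label{grid}
E\|Z-Z\circ p\|_\TT\le n^{-5}.
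\end{equation}

\emph{Nazarov's inequality} \citep{CCK17}. If $G$ is a centred Gaussian vector in $\mathbb R^N$ with unit variances, then $P(G\le y+\delta)-P(G\le y)\le\delta(\sqrt{2\log N}+2)$ for all $y\in\mathbb R^N$ and $\delta>0$. Rectangles are reduced to sets $\{w\le y\}$ by appending the negatives of all coordinates and dropping void constraints.

\emph{Smoothing} \citep{CCK13}. On $\mathbb R^N$ with $N\le n^C$, put $\Phi_\lambda(w)=\lambda^{-1}\log\sum_ie^{\lambda w_i}$. Then $0\le\Phi_\lambda(w)-\max_iw_i\le CL/\lambda$. The gradient $\pi$ is a probability vector with $\partial_j\pi_i=\lambda\pi_i(1\{i=j\}-\pi_j)$, and $\pi_i(w+w')\le e^2\pi_i(w)$ if $\lambda|w'|\le1$. Fix a smooth $h_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then $h(w)=h_0(L\Phi_{L^2}(w-y))$ lies between $1\{w\le y-C/L\}$ and $1\{w\le y+1/L\}$. Differentiation gives
\begin{equation}\label{der}
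\begin{gathered}
\sum_i|\partial_ih|\le CL,\qquad\sum_{i,j}|\partial_{ij}h|\le CL^3,\\
\sup_{|w'|\le L^{-2}}|\partial_{ijk}h(w+w')|\le\Pi_{ijk}(w),\qquad\sum_{i,j,k}\Pi_{ijk}\le CL^5 .
\end{gathered}
\end{equation}
By Nazarov's inequality, $\sup_y|Eh(S)-Eh(G)|\to0$ implies $\dd(S,G)\to0$ on $\TT_0$.

\begin{lemma}\label{LG}
Let $G$ be a regular centred Gaussian process with unit variance.
\begin{itemize}
\item[(i)] $\|G\|_\TT=O_P(\sqrt L)$. Widening a band by $o(L^{-1/2})$ changes its probability under $G$ by $o(1)$, uniformly over bands. Hence $\dd(S,G)\to0$ and $\|S'-S\|_\TT=o_P(L^{-1/2})$ imply $\dd(S',G)\to0$. For a fixed finite $\TT$, the factor $L^{-1/2}$ can be dropped.
\item[(ii)] If $S$ is regular and $\dd(S,G)\to0$ on a grid $\TT_0$ satisfying \eqref{grid} for both processes, then $\dd(S,G)\to0$ on $\TT$.
\item[(iii)] If $G'$ is a regular centred Gaussian process and the two covariance functions differ by $o(L^{-3})$, then $\dd(G',G)\to0$.
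\end{itemize}
\end{lemma}

\begin{proof}
A band for $Z\circ p$ is a rectangle for the restriction of $Z$ to $\TT_0$: take $\sup l^-$ and $\inf l^+$ over each fibre of $p$. Widening the band widens the rectangle by the same amount. So (i) and (ii) follow from \eqref{grid}, the union bound and Nazarov's inequality. For (iii), Gaussian interpolation and \eqref{der} bound $|Eh(G')-Eh(G)|$ by $CL^3$ times the largest difference of covariances.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LND}]
The spectral density of $C_k$ is continuous, nonnegative and positive at the origin. So it dominates $\xi\mapsto c\prod_i(1-|\xi_i|/\delta)_+$ for some $\delta\in(0,1]$. The Fourier transform $\Psi$ of this function is a Fej\'er kernel. It is nonnegative everywhere and bounded below on $[-1,1]^d$. Hence
\[
\sum_{i,j}w_iw_jC_k(s_i-s_j)\ge\sum_{i,j}w_iw_j\Psi(s_i-s_j)\ge c\sum_zw[z]^2.\qedhere
\]
\end{proof}

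\begin{proof}[Proof of Proposition \ref{P}]
Choose $\TT_0$ so that \eqref{grid} holds for all $u_j$, for $S$ and, in part (ii), for $G$.

(Step 1): We truncate and decouple. Let $W_z(t)$ be $u(t)[z]$ clipped to $[-C\eps,C\eps]$, with $C$ from (b), and put $\xi_z=W_z-EW_z$. By (b), with probability tending to one $W_z=u[z]$ for all $z$. Moreover
\begin{equation}\label{clip}
\sum_zE|u(t)[z]-W_z(t)|\le C\eps,\qquad\sum_zE|u(t)[z]-W_z(t)|^2\le C\eps^2 .
\end{equation}
In particular $\|S-\sum_z\xi_z\|_\TT=O_P(\eps)$.

Let $\phi$ be a function of at most $n^C$ values of $u[y]$ and $u[z]$. Let $\phi'$ be a function of at most $n^C$ values of the cell sums at distance more than $r$ from both $y$ and $z$. Suppose that both are bounded by $n^C$ and $n^C$-Lipschitz. Replace $u$ by $u'$ and use $|\Cov(\phi,\phi')|\le4\alpha_{\rm mix}\|\phi\|_\infty\|\phi'\|_\infty$ \citep[Proposition 2.5]{FaYa03}. By (a),
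\begin{equation}\label{dec}
|\Cov(\phi,\phi')|\le n^{C'-A}.
\end{equation}
Below, all these exponents depend only on $D$ and $\kappa$, and we add at most $n^C$ such covariances. We choose $A$ so that every such sum is $O(n^{-4})$, and call it negligible.

Clipping $u(t)[z]$ at $n^{8/\kappa}$ changes it by $O(n^{-4})$ in $L^2$. So \eqref{dec} gives $\Cov(u(t)[z],u(t')[y])=O(n^{-4})$ when $|y-z|>r$. With \eqref{clip} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{near}
\begin{split}
\Gamma(t,t')&=\sum_{|y-z|\le r}\Cov(u(t)[z],u(t')[y])+O(n^{-2})\\
&=\sum_{|y-z|\le r}E\xi_z(t)\xi_y(t')+O(r^d\eps).
\end{split}
\end{equation}
In both sums the absolute values of the terms add up to at most $Cr^d$.

(Step 2): We prove a maximal inequality. Fix $m\in\mathbb Z^d$ and put $\nu=3(2r+1)^d$. Let $\zeta_z$ be centred vectors with at most $n^C$ coordinates and $|\zeta_z|\le\bar\zeta\le1$. Suppose that $\zeta_z$ is a $C$-Lipschitz function of the grid values of $u[z]$ and $u[z+m]$. We claim that for $0<\lambda\le\min\{n^2,1/(\nu\bar\zeta)\}$,
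\begin{equation}\label{max}
E\max_i\Big|\sum_z\zeta_{z,i}\Big|\le\frac{CL}\lambda+C\lambda\nu\,E\max_i\sum_z\zeta_{z,i}^2 .
\end{equation}
Append the negatives of the coordinates. Write $y\sim z$ if one of $y-z$, $y-z\pm m$ has norm at most $r$. This relation is symmetric and each $z$ has at most $\nu$ neighbours. Put $\zeta=\sum_z\zeta_z$ and $\zeta^z=\sum_{y\sim z}\zeta_y$. Then
\[
|\zeta|\le\Phi_\lambda(\zeta)=\Phi_\lambda(0)+\int_0^1\sum_z\zeta_z^\top\pi(\vartheta\zeta)\,d\vartheta .
\]
By \eqref{dec}, $\sum_zE\zeta_z^\top\pi(\vartheta(\zeta-\zeta^z))$ is negligible. The Hessian of $\Phi_\lambda$ is $\lambda$ times the covariance form of $\pi$, and $\lambda|\zeta^z|\le1$. Therefore
\[
\big|\zeta_z^\top\{\pi(\vartheta\zeta)-\pi(\vartheta(\zeta-\zeta^z))\}\big|
\le e^2\lambda\sum_i\pi_i(\vartheta\zeta)\{\nu\zeta_{z,i}^2+\nu^{-1}(\zeta_i^z)^2\}.
\]
Since $\sum_z(\zeta_i^z)^2\le\nu^2\sum_z\zeta_{z,i}^2$, summing over $z$ proves \eqref{max}.

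(Step 3): We prove (i) and (iii). Put $\Xi=E\max_{t\in\TT_0}\sum_zW_z(t)^2<\infty$. Let $\zeta_z$ have coordinates $W_z(t)W_{z+m}(t')-EW_z(t)W_{z+m}(t')$ for $t,t'\in\TT_0$. They are bounded by $C\eps^2$, and their squares by $C\eps^2\{W_z(t)^2+EW_z(t)^2\}$. By \eqref{small}, $\lambda=\eps^{-1}\sqrt{L/r^d}$ is admissible in \eqref{max}, and the resulting bound is $C\eps\sqrt{r^dL}(1+\Xi)$. For $m=0$ this gives $\Xi\le C+o(1)(1+\Xi)$, so $\Xi\le C$. Thus, uniformly in $m$,
\begin{equation}\label{prod}
E\max_{t,t'\in\TT_0}\Big|\sum_z\{W_z(t)W_{z+m}(t')-EW_z(t)W_{z+m}(t')\}\Big|\le C\eps\sqrt{r^dL}.
\end{equation}
Also $E\max_t\sum_z\xi_z(t)^2\le C$, so \eqref{prod} holds with $\xi$ in place of $W$ as well. Part (i) follows from \eqref{near}, and from \eqref{max} with $\zeta_z=\xi_z$ and $\lambda=\sqrt{L/r^d}$.

Summing \eqref{prod} with weights $\omega(m)$ shows that, on the grid, $\langle W(t),W(t')\rangle$ is within $O_P(R^d\eps\sqrt{r^dL})=O_P(L^{-7/2})$ of its mean. The mean is
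\[
\langle EW(t),EW(t')\rangle+\sum_{y,z}\omega(y-z)E\xi_z(t)\xi_y(t').
\]
We have $\|Eu(t)\|_\omega\le CR^{d/2}$ and $\|EW(t)-Eu(t)\|_\omega\le C\eps$. So the first term is $\langle Eu(t),Eu(t')\rangle+O(L^{-4})$. In the second term, pairs with $|y-z|>r$ are negligible, and $1-\omega(y-z)\le dr/R$ for the other pairs. By \eqref{near} this term is $\Gamma(t,t')+O(L^{-4})$. This proves (iii) on $\TT_0$. It extends to $\TT$ because $\sup_t\|u(t)-u(pt)\|_\omega=O_P(n^{-4})$ and $R^d\le n$.

(Step 4): We prove (ii). Restrict all processes to $\TT_0$, append negatives, and take $G$ independent of everything else. Put $\xi=\sum_z\xi_z$, $\xi^z=\sum_{|y-z|\le r}\xi_y$ and $Q=\sqrt\vartheta\,\xi+\sqrt{1-\vartheta}\,G$. Gaussian integration by parts gives
\[
2\frac{d}{d\vartheta}Eh(Q)=\vartheta^{-1/2}\sum_zE\xi_z^\top\nabla h(Q)-\sum_{i,j}\Cov(G_i,G_j)E\partial_{ij}h(Q).
\]
Since $|\xi^z|\le Cr^d\eps\le L^{-2}$, Taylor's formula and \eqref{der} give
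\[
\Big|\partial_ih(Q)-\partial_ih(Q-\sqrt\vartheta\xi^z)-\sqrt\vartheta\sum_j\partial_{ij}h(Q)\xi_j^z\Big|
\le\vartheta\sum_{j,k}\Pi_{ijk}(Q)|\xi_j^z\xi_k^z| .
\]
By \eqref{dec}, applied conditionally on $G$, the sum $\sum_zE\xi_z^\top\nabla h(Q-\sqrt\vartheta\xi^z)$ is negligible. Hence
\begin{align*}
\Big|\frac{d}{d\vartheta}Eh(Q)\Big|\le\frac{C}{n^4\sqrt\vartheta}
&+CL^3E\max_{i,j}\Big|\sum_z\xi_{z,i}\xi_j^z-\Cov(G_i,G_j)\Big|\\
&+CL^5E\max_{i,j,k}\sum_z|\xi_{z,i}\xi_j^z\xi_k^z| .
\end{align*}
The first expectation is at most $Cr^d\eps\sqrt{r^dL}$, by \eqref{near} and by \eqref{prod} summed over $|m|\le r$. The second is at most $Cr^{2d}\eps\,E\max_i\sum_z\xi_{z,i}^2\le Cr^{2d}\eps$. By \eqref{small}, $|Eh(\xi)-Eh(G)|\le CL^{-3}$ uniformly in $y$. Step 1 and Lemma \ref{LG}(i),(ii) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
(Step 1): Put $g_j=1+V_j^2$ and $F_j(x)=|a_j(x)|g_j/\tau(x)$. We show that $F$ satisfies condition (b) of Proposition \ref{P} and that $n^{-1/2}\le\tau\le C\eps$.

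Under (A2), Minkowski's inequality gives $\|F[z]\|_{2+\kappa}\le C|w|[z]/\tau$. Thus $\sum_zEF[z]^2\le C$ and $\sum_zEF[z]^{2+\kappa}\le C\ell_n^\kappa\le C\eps^{2+\kappa}$. With probability tending to one, $F[z]\le2B_n\ell_n\le2\eps$ for all $x$ and $z$. Finally $1/n\le\tau^2\le C\max_z|w|[z]\le C\ell_n\tau$.

Under (A3), put $\Lambda=1+\rho b=nb\tau^2$. Then $F_j(x')\le C(nb\Lambda)^{-1/2}g_j\iota_j(x)$ whenever $|x'-x|\le b$. For $q=2,4$, H\"older's inequality gives $(g\iota)[z]^q\le\iota[z]^{q-1}(g^q\iota)[z]$. Together with (A3)(ii) it also gives $E\,\iota_j\,\iota[z_j]^{q-1}\le Cb\Lambda^{q-1}$. By (A3)(iv), $\sum_zE(g\iota)[z]^q\le Cnb\Lambda^{q-1}$. Therefore
\[
\sum_zEF(x)[z]^2\le C,\qquad\sum_zE\sup_{|x'-x|\le b}F(x')[z]^4\le C\tau^2 .
\]
Covering $I$ by $O(1/b)$ windows, we get $\sum_zE\sup_xF(x)[z]^4\le C\tau^2/b=o(\eps^4)$. This proves (b). Moreover $n^{-1/2}\le\tau\le\eps^2$ for large $n$.

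(Step 2): We approximate the linear part. Define
\[
\bar\theta_1=\frac{\sum_jE[a_jY_j]}{\sum_jEa_j},\qquad
\bar\theta_2=\frac{\sum_jE[a_j(Y_j-\bar\theta_1)^2]}{\sum_jEa_j}.
\]
Under (A2), let $P_x$ be the signed measure with mass $w_j(x)$ at $X_j$. Under (A3), let $P_x$ be the law with density proportional to $K((x-\cdot)/b)f$. By (A2)(i) or (A3)(iv),
\[
\bar\theta_1(x)=\int\mu\,dP_x,\qquad\bar\theta_2(x)=\int\{\sigma^2+(\mu-\bar\theta_1(x))^2\}\,dP_x .
\]
Taylor's formula gives $|\bar\theta_k-\theta_k|\le C\beta_n\le Cb$. Under (A3) this uses that $K$ is symmetric and $f$ is Lipschitz. Put $Z_j(x)=(Y_j-\bar\theta_1(x))/\bar\theta_2(x)^{1/2}$ and
\[
u_j(x,k)=\frac{a_j(x)H_k(Z_j(x))}{\sqrt{v_k(x)}},\qquad
u_j^0(x,k)=\frac{a_j(x)H_k(V_j)}{\sqrt{v_k(x)}} .
\]
Then $\sum_jEu_j=0$. If $a_j(x)\ne0$, then $|Z_j(x)-V_j|\le Cb(1+|V_j|)$. So \eqref{ND} yields
\begin{equation}\label{env}
|u_j|+|u_j^0|\le CF_j,\qquad|u_j-u_j^0|\le CbF_j,
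\end{equation}
and both arrays satisfy (b).

The functions $a_j$, $\bar\theta_k$ and $\sqrt{v_k}$ are $n^C$-Lipschitz in $x$, the last by the triangle inequality in $L^2$. Also $v_k\ge c/n$. Hence $u_j$, $u_j^0$ and $G$ are regular, with an absolute constant $D$. To check (a) under (A2), replace $V_j$ by $V_j'$ and use $E|V_j^2-V_j'^2|\le Cn^{-A}$. Under (A3), replace $X_j$ by $X_j'$ and use that $u_j$ and $u_j^0$ are $n^C$-Lipschitz functions of $X_j$.

By \eqref{env} and the first line of \eqref{near}, the covariance functions of $S=\sum_ju_j$ and $\sum_ju_j^0$ differ by $O(r^db)$. The second of these is the covariance function of $G$. Proposition \ref{P}(ii) gives $\dd(S,G)\to0$, and thus $\|S\|_\TT=O_P(\sqrt L)$. Part (i), applied to $a_jH_k(V_j)/\tau$, gives $v_k\le Cr^d\tau^2$.

(Step 3): We remove the remainders. Write $w_j=\gamma a_j$ with $\gamma=1/\sum_ja_j$. Under (A2), $\gamma=1$. Under (A3), Proposition \ref{P}(i) applied to $a_j/\tau$ gives
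\[
\sum_ja_j=1+O(b)+O_P(\tau\sqrt{r^dL})=1+O_P(\eps)
\]
uniformly in $x$. Direct calculation shows that
\begin{equation}\label{lin}
\begin{split}
\Delta_1&:=(\hat\mu-\bar\theta_1)/\bar\theta_2^{1/2}=\gamma\sqrt{v_1}\,S(\cdot,1),\\
\Delta_2&:=(\hat\sigma^2-\bar\theta_2)/\bar\theta_2=\gamma\sqrt{v_2}\,S(\cdot,2)-\Delta_1^2 .
\end{split}
\end{equation}
We have $v_1/\sqrt{v_2}\le Cr^d\eps$ and $\bar\theta_2/\sigma^2=1+O(b)$. Therefore
\[
\|T-S\|_\TT=O_P(Lr^d\eps)+O\big(\sup_x\beta_n/\tau\big).
\]
Now \eqref{small}, (A4) and Lemma \ref{LG}(i) give $\dd(T,G)\to0$.

(Step 4): We prove the second part of Theorem \ref{T2}. Here $\tau^2\asymp1/(nb)$. Apply the first line of \eqref{near} to $a_jH_k(V_j)/\tau$. Conditions (a) and (b) for this array do not use (A3)(v). Consider pairs $i,j$ with $|z_i-z_j|\le r$, and use $2g_ig_j\le g_i^2+g_j^2$. By (A3)(ii), the product moments with $i\ne j$ contribute at most
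\[
\frac C{nb}\sum_{i\ne j,\ |z_i-z_j|\le r}(g_i^2+g_j^2)\,E\iota_i(x)\iota_j(x')\le Cr^d\rho b .
\]
Since $EF_j\le Cg_j\sqrt{b/n}$, the products of means also contribute at most $Cr^d\rho b$. For the diagonal terms,
\[
EK_j(x)K_j(x')=b\sqrt{f(x)f(x')}\,\{(K*K)((x-x')/b)+O(b)\}.
\]
So the covariance of $\sum_ja_j(x)H_k(V_j)$ and $\sum_ja_j(x')H_l(V_j)$ equals
\[
\{v_k^\circ(x)v_l^\circ(x')\}^{1/2}\{E[G^\circ(x,k)G^\circ(x',l)]+O(r^d\eps)\}.
\]
Thus $v_k/v_k^\circ=1+O(r^d\eps)$ and (A3)(v) holds. The process $G^\circ$ is regular because $K$ is Lipschitz. Steps 2 and 3 therefore apply with $G^\circ$ and $v_k^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Condition on $V$ and apply Theorem \ref{T2} to the functions \eqref{mun}, as in Remark \ref{Rcond}. The first vector in the statement equals $U+\mathbf c\sqrt{nb}\,\bar V+o_P(1)$, where $\mathbf c_i=\sqrt{f(x_i)}/\|K\|_2>0$. The conditional law of $U$ given $V$ tends to $N(0,\mathrm{Id})$ in probability. The characteristic function of the vector at $y$ is therefore
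\[
e^{-y^\top y/2}\,E\exp\{\mathrm i\,y^\top\mathbf c\sqrt{nb}\,\bar V\}+o(1).
\]
This tends to $e^{-y^\top y/2}$ for all $y$ if and only if $\sqrt{nb}\,\bar V\to0$ in probability. The second equivalence follows in the same way from $\sigma_n^2-\sigma^2=(S_V^2-1)\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(Step 1): We find the bootstrap covariance. Put $\tilde u(x,k)=\hat u(x,k)/(\bar\theta_2^{k/2}\sqrt{v_k})$. Then
\begin{align*}
\tilde u(\cdot,1)&=\gamma u(\cdot,1)-\Delta_1v_1^{-1/2}w,\\
\tilde u(\cdot,2)&=\gamma u(\cdot,2)-2\gamma\Delta_1(v_1/v_2)^{1/2}u(\cdot,1)+(\Delta_1^2-\Delta_2)v_2^{-1/2}w .
\end{align*}
All the following bounds are uniform. By \eqref{lin}, the coefficients of $w$ are $O_P(\sqrt L)$, and $\Delta_1(v_1/v_2)^{1/2}=O_P(\sqrt Lr^d\eps)$. Moreover
\[
\sum_zw[z]^2\le C\max_z|w|[z]\le C\gamma\tau\max_zF[z]=O_P(\eps^2),
\]
and $\|u\|_\omega=O_P(R^{d/2})$ by Proposition \ref{P}(iii). Hence $\|\tilde u-u\|_\omega=O_P(\sqrt Lr^dR^{d/2}\eps)$. By \eqref{small} and Proposition \ref{P}(iii),
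\begin{equation}\label{boot}
\langle\tilde u(t),\tilde u(t')\rangle=E[G^+(t)G^+(t')]+O_P(L^{-7/2}).
\end{equation}
Here $G^+=G+G'$, where $G'$ is a regular centred Gaussian process, independent of $G$, with covariance $\langle Eu(t),Eu(t')\rangle$.

Under (A2) we have $Eu_j^0=0$, so \eqref{env} gives $\|Eu\|_\omega^2\le CR^db^2$. Under (A3) we have $|Eu_j|\le Cg_j\sqrt{b/n}$, so $\|Eu\|_\omega^2\le CR^d\rho b$. In the two cases where exact coverage is claimed, these bounds are $O(L^{-4})$. There \eqref{boot} holds with $G'=0$, and we make that choice.

(Step 2): We compute the coverage. Let $\varsigma(t)=\|G^+(t)\|_2\ge1$. With probability tending to one, $\max_j|V_j|\le n$, $\gamma\le2$ and $\|\hat u(t)\|_\omega\ge cn^{-1/2}$ for all $t$. On this event $G^*$ is regular given the data. By \eqref{boot} and Lemma \ref{LG}(iii), the conditional distance $\dd(G^*,G^+/\varsigma)$ tends to zero in probability.

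Let $q(\cdot)$ be the quantile function of $\|G^+/\varsigma\|_\TT$. For each small $\delta>0$, with probability tending to one,
\[
q(1-\alpha-\delta)\le\hat q\le q(1-\alpha+\delta).
\]
The bands cover if and only if $|T'|\le\hat q\varsigma$ on $\TT$, where
\[
T'=T\,(\sigma^2/\bar\theta_2)^{k/2}\,\varsigma/\|\tilde u\|_\omega=T\{1+O_P(L^{-7/2})\}.
\]
Lemma \ref{LG}(i) gives $\dd(T',G)\to0$. By the inequality of \cite{An55}, adding an independent process to a centred Gaussian process cannot increase the probability of a symmetric band. So the coverage probability is at least
\[
P\big(|G|\le q(1-\alpha-\delta)\varsigma\big)-o(1)\ge P\big(|G^+|\le q(1-\alpha-\delta)\varsigma\big)-o(1),
\]
which is at least $1-\alpha-\delta-o(1)$. If $G'=0$, the coverage probability is also at most $P(\|G\|_\TT\le q(1-\alpha+\delta))+o(1)$. This is $1-\alpha+\delta+o(1)$, because the atoms of $\|G\|_\TT$ are $o(1)$ by Lemma \ref{LG}(i). Let $\delta\downarrow0$.
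\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Put $m_z=\min\{1,K(x)[z]\}$. Then $w[z]=m_z/\sum_ym_y$ and $\sum_zm_z\ge\sum_zm_z^2\ge cM(x,b/2)$. At most $M(x,b)$ of the $m_z$ are nonzero. Hence
\begin{equation}\label{tau}
\frac1{M(x,b)}\le\tau^2(x)\le\frac C{M(x,b/2)},\qquad\ell_n\le C\sup_xM(x,b/2)^{-1/2}.
\end{equation}
The weights are Lipschitz in $\ell^1$ with constant $Cn/b\le Cn^2$, so (A2)(ii) holds. Take $\kappa=2$ and $B_n=CL^2$. Since $\eps\asymp L^{-(d+1)(d+6)}$, we have $B_n\ell_n\le CL^{2-C_d/2}=o(\eps^2)$ and $b=o(L^{-C_d/2})$. This gives (A2)(iii) and (A1)(iii). Condition (A2)(iv) follows from \eqref{NDall}, and (A4) follows from $\beta_n\le2b$ and \eqref{tau}. So Theorems \ref{T1} and \ref{T3} apply. The bound on the width follows from $\hat q=O_P(\sqrt L)$, \eqref{boot} and $v_k\le Cr^d\tau^2$.
\end{proof}

\end{document}
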